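# The Capacity of Averaging Transformers without Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent study of fixed-precision Transformers turns a decoder into a lookup table by compressing its input into the harmonic sum $\frac1n\sum_k \mathrm{emb}(w_k)/k$, which it treats as a faithful code. We ask how many bits of an $n$-token input a fixed decoder can collect by averaging, when precision is unlimited and there is no positional encoding.

For ReLU decoders we determine the optimal order of growth at every depth. One layer keeps $\Theta(\log n)$ bits. Two layers keep $\Theta(n\log\log n/\log n)$ bits with uniform attention and, on three or more letters, $\Theta(n(\log\log n)^2/\log n)$ bits with average-hard attention. Every such two-layer decoder therefore loses almost all of its input. Three layers keep $\Theta(n)$ bits, and it suffices to average the harmonic code once more. All results are unconditional.

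## 1. Introduction

Many expressivity proofs for Transformers first gather the input into one vector and then let a powerful feed-forward network (FFN) read off the answer. Merrill et al. (2022) do this with a positional encoding built from reciprocals of primes. *The Expressivity of Fixed-Precision Transformers without Positional Encoding* (Anonymous, § 5.2) proposes to do it with no positional encoding (NoPE). There, two uniform attention layers produce the *harmonic code*

$$\frac1n\sum_{k=1}^n\frac{\mathrm{emb}(w_k)}{k},\tag{1}$$

which is assumed to determine $w$ when the precision is large enough.

It does not. Since $\frac12=\frac13+\frac16$, the strings $010000$ and $001001$ collide under every embedding. One may still hope that a wider or deeper decoder of the same kind does better. This leads to our question: **how much of its input can a fixed decoder retain by averaging?** We measure this by the *capacity*, the logarithm of the number of different final states on inputs of length $n$.

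**Table 1.** Optimal capacity of NoPE ReLU decoders. In each cell, every decoder satisfies the upper bound and some decoder attains it. The lower bound marked † uses three letters, and the others use two.

| Layers | Uniform attention | Average-hard attention |
| --- | --- | --- |
| 1 (§ 4.2) | $\Theta(\log n)$ | $\Theta(\log n)$ |
| 2 (§ 5) | $\Theta\left(\dfrac{n\log\log n}{\log n}\right)$ | $\Theta\left(\dfrac{n(\log\log n)^2}{\log n}\right)$ † |
| $\ge3$ (§ 6) | $\Theta(n)$ | $\Theta(n)$ |

Table 1 gives the answer. Its proofs show the following.

- Two layers cannot test whether the two halves of a string agree, even with real weights, exact arithmetic and an arbitrary output function (§ 5.3).
- Three layers of width six, with one ReLU unit in total, store a linear number of input bits in one scalar (§ 6).
- The three-layer code needs only $O(n)$ bits of precision, which is optimal (§ 7.1).

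The three-layer result depends on the lossiness of (1). Short harmonic sums take so few values that most primes near $n$ distinguish all of those values, and the third average records one such sum modulo each prime in $(n/2,n]$.

## 2. Related Work

### 2.1. Transformer Models and Information Loss

**Bounded precision** Li & Cotterell (2025) and Nowak et al. (2026) characterize fixed-precision NoPE decoders by classes of regular languages. Barbero et al. (2024) show that representations of different inputs can approach each other until rounding merges them. Altabaa et al. (2026) obtain a width lower bound for causal uniform attention by counting the possible prefix sums of finite-precision activations. The collisions we exhibit are exact, so precision does not enter our upper bounds.

**Unbounded precision** Merrill et al. (2022) encode a binary string as $\sum_i w_i/p_i$, where the $i$-th prime $p_i$ is supplied by the positional encoding. The denominator has up to $\Theta(n\log n)$ bits. We borrow their idea of reading a rational number one prime at a time. Our decoder is given no primes and uses $O(n)$ bits, at the cost of a constant factor in rate. Chiang (2025) places exact average-hard attention in uniform $\mathsf{TC}^0$, which limits what is computed but does not limit capacity. Kozachinskiy (2024) proves infinite-precision lower bounds for one softmax layer followed by an output network of limited size. We allow any output function.

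**Injectivity** The contextual mappings of Yun et al. (2020) separate inputs using parameters chosen for a given length. Nikolaou et al. (2025) prove injectivity for almost all parameters of analytic softmax decoders with bounded context. Neither result covers a fixed decoder with equal attention weights.

### 2.2. Sums of Unit Fractions

Bleicher & Erdős (1975; 1976) estimated the number of distinct subsums of $\sum_{k\le n}1/k$. Their upper bound implies that the binary code (1) has capacity $O(n(\log\log\log n)^2/\log n)$. Bettin et al. (2026) improved their lower bound. These are the closest earlier results, and they concern this one code.

We use their method of separating denominators with a large prime factor. Lemmas 6.3 and 6.4 adapt and compare their recursions, and we claim no novelty for these two lemmas. Our contributions are the tight bounds for all two-layer decoders and the linear bound for three layers. The latter ends with the second-moment method of Romanoff (1934).

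## 3. Preliminaries

The letters $p,q$ denote primes, $\pi$ is the prime-counting function, and $\log$ is the natural logarithm. We write $f\ll g$ for $f=O(g)$ and $f\asymp g$ for $f=\Theta(g)$. Estimates are asserted for sufficiently large arguments. Congruences modulo $p$ apply to rationals whose denominators are prime to $p$.

### 3.1. Standard Estimates

Put $\Lambda_m=\mathrm{lcm}(1,\dots,m)$ and $g(h)=h/\varphi(h)$, where $\varphi$ is Euler's function. Fact (F1) is due to Hanson (1972). Fact (F2) follows from the prime number theorem on dyadic intervals. For the others see Montgomery & Vaughan (2007, Chapters 2 and 3).

- **(F1)** $\Lambda_m\le3^m$ for all $m\ge1$.
- **(F2)** $\sum_{x/K<q\le x}\lfloor x/q\rfloor\asymp x\log K/\log x$, uniformly for $2\le K\le\log x$.
- **(F3)** The number of $p\le x$ with $p+h$ prime is $\ll g(h)x/\log^2x$, uniformly for $h\ge1$.
- **(F4)** For $d\le\sqrt x$, each residue class modulo $d$ contains $\ll x/(\varphi(d)\log x)$ primes up to $x$.
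- **(F5)** $\sum_{h\le x}g(h)\ll x$, $\ \sum_{d\le x}1/\varphi(d)\ll\log x$, $\ \sum_d1/\varphi(d)^2<\infty$, and $\sum_{p\le x}1/p=\log\log x+O(1)$.

### 3.2. Rough and Smooth Denominators

**Definition 3.1.** For large $x$, let $y=y(x)=\frac14\log x$, and let $P(x)$ be the set of primes in $(x/y,x]$. A positive integer $b\le x$ is *rough* if it has a factor in $P(x)$, and *smooth* otherwise.

We have $6^y<\sqrt x<x/y$. In particular, a rough integer is uniquely of the form $mq$ with $q\in P(x)$, and then $m\le x/q<y$.

**Lemma 3.2.** *The sums $\sum_{b\text{ smooth}}c_b/b$ with $c_b\in\mathbb Z$ take at most $\exp(O(x/\log x))$ values in $[-x,x]$.*

*Proof.* Consider the least common multiple of the smooth integers. Each prime up to $\sqrt x$ contributes a factor of at most $x$. Each larger prime occurs at most once and is at most $x/y$. By (F1), the sums have a common denominator of at most $x^{\sqrt x}3^{x/y}=\exp(O(x/\log x))$. $\square$

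## 4. Transformer Decoder

### 4.1. Averaging Decoders

Let $\Sigma$ be a finite alphabet and $\Gamma=\Sigma\cup\{\langle\mathrm{bos}\rangle,\langle\mathrm{sep}\rangle\}$. The inputs of length $n$ form the set $I_n=\langle\mathrm{bos}\rangle\Sigma^{n-2}\langle\mathrm{sep}\rangle$. The initial token lets uniform attention compute $1/j$ at position $j$, a standard device (see, e.g., Kazemnejad et al., 2023).

**Definition 4.1** (Averaging Decoder). An *average-hard decoder* $T$ starts from $\mathbf x_j^0=\mathrm{emb}(w_j)\in\mathbb R^d$ and applies $L$ layers of the form

$$\mathbf a_j=\mathbf x_j^{l-1}+\sum_h\frac1{|J_h(j)|}\sum_{i\in J_h(j)}W^V_h(\mathbf x_i^{l-1}),\qquad \mathbf x_j^l=\mathbf a_j+\mathrm{FFN}(\mathbf a_j).$$

Here $h$ ranges over finitely many heads, and $J_h(j)$ is the set of $i\le j$ that maximize $\langle W_h^Q(\mathbf x_j^{l-1}),W_h^K(\mathbf x_i^{l-1})\rangle$. Each layer has its own real affine maps $W$ and its own finite ReLU network FFN.

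The decoder is *uniform* if all scores are constant. In that case $J_h(j)=\{1,\dots,j\}$, and its attention coincides with softmax attention.

### 4.2. The Capacity of a Decoder

**Definition 4.2** (Capacity). The *final state* on $w\in I_n$ is $T(w)=\mathbf x_n^L$. The *capacity* of $T$ is

$$\mathrm{cap}_T(n)=\log_2|\{T(w):w\in I_n\}|.$$

An unrestricted output function applied to $T(w)$ can recognize every subset of $I_n$ exactly when $\mathrm{cap}_T(n)=(n-2)\log_2|\Sigma|$. This is also the largest possible value.

**Example 4.3.** With one layer, the state at a position depends only on its token and on the token counts of its prefix. Hence $\mathrm{cap}_T(n)\ll\log n$. Averaging the indicator of one letter gives $n-1$ values when $|\Sigma|\ge2$. This proves the first row of Table 1.

### 4.3. Scope of the Model

The decoder is fixed as $n$ grows, and constants in upper bounds may depend on it. Arithmetic is exact until § 7.1. As in the construction of (1), there is no layer normalization and the answer is read after one forward pass.

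Our upper bounds hold for every alphabet. They therefore also cover positional encodings with finitely many values, such as periodic ones, which can be absorbed into the letters.

## 5. Main Result 1: Two Layers Lose Almost All of the Input

**Theorem 5.1** (Capacity of Two Layers).

1. **(upper bound)** *Every two-layer uniform decoder has capacity $O(n\log\log n/\log n)$. Every two-layer average-hard decoder has capacity $O(n(\log\log n)^2/\log n)$.*
2. **(lower bound)** *Single-head decoders attain the first order when $|\Sigma|\ge2$ and the second when $|\Sigma|\ge3$.*

The two claims are proved in § 5.1 and § 5.2.

### 5.1. Proof of the Upper Bound

Let $\mathcal R_n\subseteq[0,n]$ be the set of all sums

$$\sum_{b=1}^n\frac{e_bA_b}{b},\qquad A_0=0,\quad A_b-A_{b-1}\in\{0,1\},\quad e_b\in\mathbb Z_{\ge0},\quad\sum_be_b\le n.$$

Let $\mathcal R_n^{\mathrm u}$ be the subset obtained with all $e_b\in\{0,1\}$.

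**Lemma 5.2.** *For each decoder there are fixed vectors $\gamma_1,\dots,\gamma_r$ with the following property. For all $n$, all $w\in I_n$ and all $J\subseteq\{1,\dots,n\}$, the sum $\sum_{j\in J}\mathbf x_j^1$ is a linear combination of the $\gamma_i$ with coefficients in $\mathcal R_n$. For a uniform decoder the coefficients lie in $\mathcal R_n^{\mathrm u}$.*

*Proof.* For $B\subseteq\Gamma$, let $N_B(j)$ count the tokens from $B$ in $w_1\cdots w_j$, and write $N_a$ for $N_{\{a\}}$. First-layer keys depend only on the token. A head at position $j$ therefore attends to all occurrences of some set $B$ of tokens, and returns

$$\sum_{a\in B}W^V_h(\mathrm{emb}(a))\,\frac{N_a(j)}{N_B(j)}.$$

Let the *type* of $j$ consist of $w_j$, the set $B$ of each head, and the activation pattern of the first FFN. There are finitely many types. On positions of type $\tau$, the state $\mathbf x_j^1$ is a fixed affine function of these ratios. Using $1=\sum_{a\in\Gamma}N_a(j)/N_\Gamma(j)$ for the constant term, we obtain

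$$\mathbf x_j^1=\sum_{(a,B)}\gamma_{\tau,a,B}\,\frac{N_a(j)}{N_B(j)}.$$

The pairs $(a,B)$ that occur depend only on $\tau$, and satisfy $a\in B$ and $N_B(j)\ge1$.

Fix $(\tau,a,B)$. Let $A_b$ count the occurrences of $a$ among the first $b$ tokens from $B$, and keep $A_b$ constant once those tokens run out. Then $N_a(j)=A_{N_B(j)}$. Let $e_b$ count the $j\in J$ of type $\tau$ with $N_B(j)=b$. The coefficient of $\gamma_{\tau,a,B}$ in $\sum_{j\in J}\mathbf x_j^1$ is then $\sum_be_bA_b/b$.

In the uniform case we take $B=\Gamma$, so $N_B(j)=j$ and $e_b\le1$. $\square$

**Lemma 5.3.** *We have $\log|\mathcal R_n|\ll n(\log\log n)^2/\log n$ and $\log|\mathcal R_n^{\mathrm u}|\ll n\log\log n/\log n$.*

*Proof.* Apply Definition 3.1 with $x=n$. By Lemma 3.2, the smooth terms contribute $\exp(O(n/\log n))$ possible values. By (F2), the number of rough integers is $\rho\asymp n\log\log n/\log n$.

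**General multiplicities.** On the rough integers, $(e_b)$ is a sequence of $\rho$ nonnegative integers with sum at most $n$, and $(A_b)$ is a nondecreasing sequence in $\{0,\dots,n\}$. Each has at most $\binom{n+\rho}{\rho}$ possibilities. The first claim follows from $\log\binom{n+\rho}{\rho}\ll\rho\log\log n$.

**Multiplicities at most one.** Put $G=\lceil\log^2n\rceil$ and $\hat A_b=A_{G\lfloor b/G\rfloor}$, so that $0\le A_b-\hat A_b<G$. The sum of the rough terms is determined by three pieces of data:

- the values of $A$ at multiples of $G$, with at most $(n+1)^{n/G}=\exp(O(n/\log n))$ possibilities;
- the bits $e_b$ for rough $b$, with $2^\rho$ possibilities;
- for each $q\in P(n)$, the number $\sum_{m\le n/q}e_{mq}(A_{mq}-\hat A_{mq})/m$.

The last number lies in $[0,Gy]$ and is a multiple of $1/\Lambda_{\lfloor n/q\rfloor}$. It has at most $(Gy+1)3^{\lfloor n/q\rfloor}$ possible values. The logarithm of the product of these bounds is at most $\pi(n)\log(Gy+1)+\rho\log3\ll\rho$. $\square$

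*Proof of Theorem 5.1(1).* The final state is determined by $\mathbf x_n^1$ together with $|J_h(n)|$ and $\sum_{j\in J_h(n)}\mathbf x_j^1$ for each second-layer head $h$. The state $\mathbf x_n^1$ and the cardinalities have $n^{O(1)}$ possibilities. Lemmas 5.2 and 5.3 bound the possibilities for the sums. $\square$

### 5.2. Proof of the Lower Bound

In both constructions the FFNs are zero and each head writes to a fresh coordinate.

**Uniform attention.** The first layer averages the indicator of the letter $1$, and the second averages the result. The final state determines $R=\sum_{j\le n}A_j/j$, where $A_j$ counts the $1$s up to position $j$.

Let $p_1<\dots<p_r$ be the primes in $(n/2,n)$. We have $p_iR\equiv A_{p_i}\pmod{p_i}$ and $0\le A_{p_i}<p_i$, so $R$ determines every $A_{p_i}$. The increments $A_{p_{i+1}}-A_{p_i}$ can be prescribed independently in $\{0,\dots,p_{i+1}-p_i\}$. Thus

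$$\mathrm{cap}_T(n)\ge\sum_{i<r}\log_2(p_{i+1}-p_i+1).$$

By (F3) and (F5), only $O(n/\log^{3/2}n)$ of these gaps are at most $\sqrt{\log n}$. Since $r\asymp n/\log n$, the sum is $\gg n\log\log n/\log n$.

**Average-hard attention.** Use the letters $0,1,\#$. Modify the first head so that it gives score one to $\langle\mathrm{bos}\rangle,0,1$ and score zero to $\#,\langle\mathrm{sep}\rangle$. Put $N=\lfloor n/2\rfloor$ and $K=\lfloor\sqrt{\log N}\rfloor$, and let $\mathcal Q$ be the set of primes in $(N/K,N]$. Different primes in $\mathcal Q$ have no common multiple up to $N$.

Take $z\in\langle\mathrm{bos}\rangle\{0,1\}^{N-1}$, and let $A_b$ count the $1$s in $z_1\cdots z_b$. Insert $e_b$ copies of $\#$ after $z_b$, and append $\langle\mathrm{sep}\rangle$. We choose $e_b\in\{0,\dots,K-1\}$ freely if $b$ has a factor in $\mathcal Q$, and set $e_b=0$ for the other $b>1$. By (F2) this inserts $o(n)$ tokens, so we can choose $e_1\ge0$ to make the length exactly $n$. Since $A_1=0$, the final state determines

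$$\frac{A_N}{N}+\sum_{b\le N}\frac{A_b}{b}+\sum_{2\le b\le N}\frac{e_bA_b}{b}.\tag{2}$$

Call $q\in\mathcal Q$ *separating* for $z$ if

$$\sum_{m\le N/q}\frac{\delta_mA_{mq}}m\not\equiv0\pmod q$$

for every nonzero integer vector $\delta$ with all $|\delta_m|<K$.

Choose $z$ uniformly at random. Fix $\delta\neq0$, and let $m$ be the largest index with $\delta_m\ne0$. Then $\delta_m/m$ is invertible modulo $q$. Conditionally on the first $(m-1)q$ tokens, $A_{mq}-A_{(m-1)q}$ is binomial with $q$ or $q-1$ fair trials. It takes each residue modulo $q$ with probability $O(q^{-1/2})$. By a union bound, $q$ fails to be separating with probability $O((2K)^Kq^{-1/2})=o(1)$.

By linearity of expectation and (F2), some $z$ satisfies

$$\sum_{q\text{ separating}}\lfloor N/q\rfloor\gg N\log K/\log N.$$

Fix this $z$, and suppose that two choices of $(e_b)$ give the same value of (2). Multiplying the difference by a separating prime $q$ and reducing modulo $q$ shows that the choices agree on all multiples of $q$. Hence

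$$\mathrm{cap}_T(n)\gg\frac{N(\log K)^2}{\log N}\asymp\frac{n(\log\log n)^2}{\log n}.\qquad\square$$

### 5.3. A Language That No Output Function Recovers

**Corollary 5.4.** *For every two-layer average-hard decoder and all large $k$, there are distinct $u,u'\in\{0,1\}^k$ such that $\langle\mathrm{bos}\rangle uu\langle\mathrm{sep}\rangle$ and $\langle\mathrm{bos}\rangle u'u\langle\mathrm{sep}\rangle$ have the same final state. Thus no function of the final state recognizes the finite language $\{uu:u\in\{0,1\}^k\}$.*

*Proof.* Run the decoder on $\langle\mathrm{bos}\rangle uu\langle\mathrm{sep}\rangle$. Record the number of $1$s in $u$, which determines the last first-layer state and hence the final queries. For each second-layer head, also record the largest score against that query among positions $1,\dots,k+1$, the number of these positions attaining it, and the sum of their first-layer states.

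The scores and counts have $k^{O(1)}$ possibilities. By Lemmas 5.2 and 5.3, there are $2^{o(k)}$ records in all, so two distinct words $u,u'$ share a record. Replacing the first $u$ by $u'$ preserves all first-layer states after position $k+1$, since the counts agree. It then preserves the output of every second-layer head at the last position, since the records agree. $\square$

## 6. Main Result 2: Three Layers Retain a Constant Fraction

Let $\Sigma=\{0,1\}$, and read the special tokens as $0$ in formulas. We define a single-head uniform decoder $T_3$ of dimension six, with parameters in $\{0,\pm1\}$. Each of the following quantities has its own coordinate.

**Embedding layer.** Store $w_j$ and the indicator of $\langle\mathrm{bos}\rangle$.

**First layer.** Average the indicator to obtain $1/j$. The FFN computes $\mathrm{ReLU}(1/j+w_j-1)=w_j/j$.

**Second layer.** Average this to obtain the harmonic code $\frac1j\sum_{k\le j}w_k/k$.

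**Third layer.** Average again. At position $n$ this gives $Z(w)/n$, where

$$Z(w)=\sum_{1\le k\le j\le n}\frac{w_k}{kj}.$$

**Theorem 6.1** (Linear Capacity). *There is a constant $c>0$ such that, for every large $n$, some set $D_n\subseteq\{2,\dots,n-1\}$ with $|D_n|\ge cn$ has the following property. If the first position at which $w,w'\in I_n$ differ lies in $D_n$, then $Z(w)\ne Z(w')$.*

Consequently, however the letters outside $D_n$ are fixed, $Z(w)$ determines the letters in $D_n$. Hence $\mathrm{cap}_{T_3}(n)\ge cn$, and no final state is shared by more than $2^{(1-c)n}$ inputs. Additional layers can act as the identity, so this gives the last row of Table 1.

### 6.1. What One Prime Reveals

**Lemma 6.2.** *Let $\varepsilon\in\{0,\pm1\}^n$ satisfy $Z(\varepsilon)=0$. For every prime $p\in(n/2,n]$,*

$$\sum_{k<p}\frac{\varepsilon_k}{k}\equiv0\pmod p.$$

*Proof.* The only multiple of $p$ up to $n$ is $p$ itself. Hence $p^2Z(\varepsilon)\equiv\varepsilon_p\pmod p$, which forces $\varepsilon_p=0$. The remaining terms with $p$ in the denominator have $j=p$ and $k<p$. Reducing $pZ(\varepsilon)$ modulo $p$ gives the claim. $\square$

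Since $1/(p-i)\equiv-1/i\pmod p$, the prime $p$ sees a new harmonic code that runs backwards from position $p$. We next find the distances at which this code detects a letter.

### 6.2. Detectable Distances

For real $x\ge1$, put

$$E_x=\Big\{\sum_{i\le x}\frac{\varepsilon_i}{i}:\varepsilon_i\in\{0,\pm1\}\Big\},\qquad s(x)=\log|E_x|.$$

Let $\mathcal V$ be the smallest set that contains $1$ and contains $mq$ whenever $m\in\mathcal V$ and $q>6^m$ is prime. In such a product $q$ is the largest prime factor, so the representation is unique. All primes $q\ge7$ belong to $\mathcal V$. Write $\mathcal V(x)=\mathcal V\cap[1,x]$ and $v(x)=|\mathcal V(x)|$.

**Lemma 6.3** (cf. Bettin et al., 2026, Lemma 4). *If $t\in\mathcal V$, $\varepsilon\in\{0,\pm1\}^t$ and $\varepsilon_t\ne0$, then $\sum_{i\le t}\varepsilon_i/i\ne0$.*

*Proof.* The case $t=1$ is clear. Let $t=mq$ as above. By induction, $\sum_{i\le m}\varepsilon_{iq}/i=a/\Lambda_m$ for a nonzero integer $a$, and $|a|\le m3^m\le6^m<q$. Therefore

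$$q\sum_{i\le t}\varepsilon_i/i\equiv a/\Lambda_m\not\equiv0\pmod q.\qquad\square$$

The next lemma says that these distances account for a constant fraction of the information in a harmonic sum. Bettin et al. (2026) observed this numerically for the set of all indices at which the number of subsums doubles.

**Lemma 6.4.** *We have $s(x)\asymp v(x)$. Moreover,*

$$v(x)\gg\frac{x}{\log x}\sum_{m\in\mathcal V(\log x)}\frac1m\gg\frac{x\log\log\log x}{\log x}.\tag{3}$$

*Proof.* Let $y=\frac14\log x$. Since $6^y<\sqrt x$, we have $mq\in\mathcal V$ whenever $m\in\mathcal V(y)$ and $q>\sqrt x$. Hence

$$v(x)\ge\sum_{m\in\mathcal V(y)}\big(\pi(x/m)-\pi(\sqrt x)\big)\gg\frac{x}{\log x}\sum_{m\in\mathcal V(y)}\frac1m.$$

The last sum is at least $1$, and extending it to $m\le4y$ adds $O(1)$. This gives the first inequality in (3). The second follows from (F5) by keeping only prime $m$.

The same products $mq$ give the first of the two inequalities

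$$v(x)\ge\sum_{q\in P(x)}v(x/q),\qquad s(x)\le\sum_{q\in P(x)}s(x/q)+O\Big(\frac x{\log x}\Big).\tag{4}$$

For the second, write an element of $E_x$ as its smooth part plus one element of $q^{-1}E_{x/q}$ for each $q\in P(x)$, and apply Lemma 3.2.

Let $M(x)=\sup_{1\le z\le x}s(z)/v(z)$, which is finite for each $x$. By (3) and (4), there are constants $C$ and $x_0>100$ such that

$$\frac{s(x)}{v(x)}\le M\big(\tfrac14\log x\big)+\frac{C}{\log\log\log x}\qquad(x\ge x_0).$$

Define $x_{i+1}=\exp(4x_i)$. Then $M(x_{i+1})\le M(x_i)+C/\log\log\log x_i$. These increments are summable, because $\log\log\log x_{i+3}\ge x_i\ge2^i$. Thus $M$ is bounded and $s\ll v$.

Conversely, Lemma 6.3 shows that distinct subsets of $\mathcal V(x)$ have distinct reciprocal sums. Hence $s(x)\ge v(x)\log2$. $\square$

We also need an estimate that limits the overlap between the positions detected by different primes.

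**Lemma 6.5.** *We have*

$$\sum_{\substack{t,t'\in\mathcal V(x)\\ t\ne t'}}g(|t-t'|)\ll v(x)^2.$$

*Proof.* Fix $t'$. We show that the sum over $t$ is $O(v(x))$. Since

$$g(h)=\prod_{p\mid h}\Big(1+\frac1{p-1}\Big)\le\sum_{d\mid h}\frac1{\varphi(d)},$$

the term $t=1$ contributes $O(\log x)$. Every other $t$ is $mq$ with $m\in\mathcal V(\log x)$ and $q\le X:=x/m$.

The $i$-th smallest prime factor of an element of $\mathcal V$ exceeds $6^i$. Hence $g(m)\ll1$ uniformly on $\mathcal V$, and

$$g(h)\le g(m)\sum_{d\mid h,\ (d,m)=1}\frac1{\varphi(d)}\ll\sum_{d\mid h,\ (d,m)=1}\frac1{\varphi(d)}.$$

Take $h=|mq-t'|$, so that $1\le h\le x$. For $(d,m)=1$, the condition $d\mid h$ confines $q$ to one residue class modulo $d$. We use (F4) when $d\le\sqrt X$. For larger $d$, the class has at most $2\sqrt X$ members up to $X$. By (F5) and $X\ge x/\log x$,

$$\sum_{\substack{q\le X\\ mq\ne t'}}g(|mq-t'|)\ll\frac X{\log X}\sum_d\frac1{\varphi(d)^2}+\sqrt X\sum_{d\le x}\frac1{\varphi(d)}\ll\frac{x}{m\log x}.$$

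Summing over $m\in\mathcal V(\log x)$ and applying (3) completes the proof. $\square$

### 6.3. Proof of Theorem 6.1

**Choice of the window.** Let $\ell$ be the largest integer with $|E_\ell|\le\sqrt n$. Since $|E_{\ell+1}|\le3|E_\ell|$, we have $s(\ell)=\frac12\log n+O(1)$, and $\ell\to\infty$ with $n$. Lemma 6.4 gives

$$v(\ell)\asymp\log n,\qquad\ell\le\log^2n.\tag{5}$$

**Choice of the primes.** Let $\mathcal G$ be the set of primes in $(n/2,n]$ that divide the numerator of no nonzero element of $E_\ell$. Each such numerator has absolute value at most $\ell\Lambda_\ell\le6^\ell$, so it has at most $3\ell$ prime factors. At most $3\ell\sqrt n$ primes are excluded, and therefore $|\mathcal G|\asymp n/\log n$. Define

$$D_n=\{p-t:\ p\in\mathcal G,\ t\in\mathcal V(\ell)\}\subseteq\{2,\dots,n-1\}.$$

**Every position of $D_n$ is detected.** Suppose that $Z(w)=Z(w')$ and that $w,w'$ first differ at $p-t$, where $p\in\mathcal G$ and $t\in\mathcal V(\ell)$. Put $\varepsilon=w-w'$. The map $Z$ is linear, so Lemma 6.2 gives

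$$0\equiv\sum_{k=p-t}^{p-1}\frac{\varepsilon_k}{k}\equiv-\sum_{i=1}^t\frac{\varepsilon_{p-i}}{i}\pmod p.$$

The last sum belongs to $E_\ell$. It is nonzero by Lemma 6.3, since $\varepsilon_{p-t}\ne0$. Its numerator is divisible by $p$, which contradicts $p\in\mathcal G$.

**The set $D_n$ has linear size.** Let $r(k)$ count the pairs $(p,t)\in\mathcal G\times\mathcal V(\ell)$ with $p-t=k$. By (5),

$$\sum_kr(k)=|\mathcal G|\,v(\ell)\asymp n.$$

Two different representations of the same $k$ have $t\ne t'$ and $p-p'=t-t'$. By (F3), Lemma 6.5 and (5),

$$\sum_kr(k)^2\ll n+\frac n{\log^2n}\sum_{\substack{t,t'\in\mathcal V(\ell)\\ t\ne t'}}g(|t-t'|)\ll n+\frac{n\,v(\ell)^2}{\log^2n}\ll n.$$

The Cauchy–Schwarz inequality now yields

$$|D_n|\ge\frac{\big(\sum_kr(k)\big)^2}{\sum_kr(k)^2}\gg n.\qquad\square$$

## 7. Discussions

### 7.1. How Much Precision Is Needed?

Evaluate a uniform decoder in fixed-point arithmetic with $\beta\ge1$ fractional bits and no overflow. Parameters and products are rounded, and each mean is a sum followed by one rounded division. The exact states are bounded independently of $n$, means are 1-Lipschitz in the maximum norm, and the other maps are Lipschitz. The computed final state is therefore within $O(2^{-\beta})$ of the exact one.

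Only $O(1)$ grid points lie that close to a given point. Rounding thus adds at most $O(1)$ to the capacity, and the uniform upper bound of Theorem 5.1 holds for every choice of $\beta=\beta(n)$.

For $T_3$, the number $Z(w)/n$ is a multiple of $1/(n\Lambda_n^2)$, and $n\Lambda_n^2\le n9^n$. Its distinct values remain distinct with $\beta=O(n)$. Conversely, a bounded state of fixed dimension holds $O(\beta)$ bits, so linear capacity requires $\beta=\Omega(n)$.

### 7.2. Which Assumptions Matter?

Theorem 5.1 concerns a fixed encoder followed by an arbitrary output function, which is how (1) is used. It does not exclude recognizing each finite language with a first FFN that grows with the language.

The equality of the attention weights also matters. Let $\lambda=\exp(1)$, and replace the first head of $T_3$ by a softmax head with score one on $\langle\mathrm{bos}\rangle$ and zero elsewhere. Two layers then produce $\frac\lambda n\sum_jw_j/(j-1+\lambda)$. This is injective on $I_n$, because $\lambda$ is transcendental and the rational functions $1/(j-1+X)$ are linearly independent. That argument gives no linear bound on the precision.

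### 7.3. Potential Extensions

We have not optimized the constant in Theorem 6.1, and we do not know whether any fixed uniform ReLU decoder is injective on $I_n$ for every $n$. Our proof detects a position only when a prime follows it within distance $\log^2n$, so reaching every position appears to require a different method.

## 8. Conclusion

We determined, up to constant factors, how much information a fixed ReLU decoder without positional encoding can collect by averaging. In § 5 we showed that two layers retain a vanishing fraction of the input, and that average-hard attention gains a factor of order $\log\log n$ over uniform attention on three or more letters. In § 6 we showed that one further average of the harmonic code retains a constant fraction. Three layers are therefore necessary and sufficient for linear capacity.
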